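# Sparse polynomial programs of algebraic degree one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the sparse polynomial programs with generic coefficients that have exactly one complex critical point, assuming that the objective contains a power of each variable and that each constraint has a constant term. The numbers of variables and constraints, and the Newton polytopes, are otherwise arbitrary. In every such program, a square subsystem of mixed volume one fixes some variables, and what remains is quadratic. For this class, our result answers a question of Lindberg, Monin and Rose. We also classify the convenient lattice polytopes of Newton number one, and the homaloidal polynomials with arbitrary support and generic coefficients.

## 1. Introduction

We study optimization problems

$$\min_{x\in\mathbb R^n} f_0(x)\quad\text{subject to}\quad f_1(x)=\dots=f_m(x)=0, \tag{Opt}$$

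in which each $f_j$ is a polynomial with prescribed monomial support and generic coefficients. The first-order optimality conditions say that $(x,\lambda)$ is a critical point of the *Lagrangian*

$$L(x,\lambda)=f_0(x)-\sum_{j=1}^m\lambda_jf_j(x).$$

The *algebraic degree* of (Opt) is the number of critical points of $L$ in $\mathbb C^{n+m}$, counted with multiplicity. When it equals one, the critical point is a rational function of the data, and no numerical path tracking is needed.

Nie and Ranestad computed the algebraic degree for dense polynomials [13]. For sparse polynomials it has been expressed as a mixed volume in distance minimization [2], in likelihood maximization [12], and for a large class of general programs [11]. While constructing polyhedral homotopies, Lindberg, Monin and Rose found that linear optimization over a hypersurface with Newton polytope $\operatorname{Conv}\{0,e_1,2e_2,\dots,2e_n\}$ has algebraic degree one. They asked for a classification of the programs with this property [10, Section 4]. The corresponding problem for the maximum likelihood degree was solved by Huh [8].

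Call (Opt) *convenient* if $f_0$ contains a positive power of each variable and each of $f_1,\dots,f_m$ has a constant term. This includes the hypersurface and multiaffine programs of [10], and all programs that are admissible in the sense of [11]. Any program becomes convenient after adding a generic linear function to its objective and generic constants to its constraints.

We prove that a convenient program has algebraic degree one exactly when the variables $(x,\lambda)$ split into groups $w,v,y$, with $w$ and $v$ of equal size, so that

$$L=\sum_i w_ig_i(v)+q(v,y).$$

Here the $g_i$ have mixed volume one, and $q$ is a nonsingular quadratic in $y$. The dependence of $q$ on $v$ is unrestricted. The splitting need not separate the original variables from the multipliers.

Equivalently, we determine all convenient lattice polytopes whose Newton number [9] is one. Selyanin [14] determined those of Newton number zero, using the Furukawa–Ito description of dual defective toric varieties [6].

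Our method also applies to *homaloidal* forms, those whose partial derivatives define a birational map of projective space. Dolgachev classified the reduced ones in three variables [4]. Families in more variables were constructed in [3] and, from Newton polytopes, in [7]; the Newton nondegenerate case is discussed further in [14]. We classify the homaloidal forms with generic coefficients in every degree and dimension.

The main outside ingredient is the Esterov–Gusev theorem on mixed volume one [5]. It produces a subsystem that becomes linear after an unspecified monomial change of variables. Our task is to determine which changes of variables can occur when the equations are the partial derivatives of one polynomial.

Section 2 collects the facts on mixed volumes that we need. Section 3 proves the classification, and Section 4 specializes it to linear optimization over a hypersurface. Section 5 treats homaloidal polynomials.

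## 2. Mixed volumes and critical points

For a vector $a$, we write $a_I$ for its restriction to the coordinates in $I$, and $|a|$ for the sum of its coordinates. For a finite set $B$ and a linear functional $\omega$, let $B^\omega$ be the subset on which $\omega$ is smallest. The *initial form* of a polynomial with support $B$ is the sum of its terms indexed by $B^\omega$.

Let $B_1,\dots,B_N\subset\mathbb R^N$ be finite sets, each contained in a translate of a lattice $\Lambda$ of rank $N$. We write $\operatorname{MVol}_\Lambda(B_1,\dots,B_N)$ for the mixed volume of their convex hulls, normalized so that a unimodular simplex has volume one. It is an integer. We omit $\Lambda$ when it is $\mathbb Z^N$. Empty mixed volumes and empty determinants equal one.

For a set $I$ of indices, let $U_I$ be the span of all differences $b-b'$ with $b,b'\in B_i$ and $i\in I$. The mixed volume is positive if and only if $\dim U_I\ge|I|$ for every $I$ [5, Proposition 1]. We call $I$ *tight* if $\dim U_I=|I|$.

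**Theorem 2.1** (Bernstein [1]). *Let $p_1,\dots,p_N$ be Laurent polynomials with supports $B_1,\dots,B_N$. Suppose that for every $\omega\ne0$ their initial forms have no common zero in $(\mathbb C^*)^N$. Then the $p_i$ have exactly $\operatorname{MVol}(B_1,\dots,B_N)$ common zeros in $(\mathbb C^*)^N$, counted with multiplicity. For generic coefficients the hypothesis holds and the zeros are simple.*

**Theorem 2.2** (Kouchnirenko [9]). *Let $A\subset\mathbb N^N$ be a finite set containing a positive multiple of every unit vector, and put $P=\operatorname{Conv}(A\cup\{0\})$. The number of critical points in $\mathbb C^N$ of a generic polynomial with support $A$, counted with multiplicity, is the Newton number*

$$\sum_{J\subseteq\{1,\dots,N\}}(-1)^{N-|J|}\,|J|!\,\operatorname{Vol}(P\cap\mathbb R^J).$$

**Theorem 2.3** (Esterov–Gusev [5, Theorem 2 and Proposition 2]). *Suppose $\operatorname{MVol}_\Lambda(B_1,\dots,B_N)=1$, and let $I$ be a minimal nonempty tight set. There is a simplex $\Delta\subset U_I$, unimodular for $U_I\cap\Lambda$, such that each $B_i$ with $i\in I$ is a translate of a set of vertices of $\Delta$.*

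We will argue by eliminating variables, which can introduce negative exponents.

**Example 2.4.** Let $h=y+z+zy^2$. The equation $\partial h/\partial y=0$ gives $y=-1/(2z)$. Substitution leaves the Laurent polynomial $z-1/(4z)$, which has two critical points. Its Newton polytope has the origin in its interior.

We therefore work with a larger class of supports. Let $Y$ be a finite index set and put $N=r+|Y|$. A nonempty finite set $A\subset\mathbb Z^r\times\mathbb N^Y$ is *framed* if it contains $e_i$ for every $i\in Y$, and $A\cap\mathbb Z^r$ positively spans $\mathbb R^r$. Put

$$A_i=\{a\in A:a_i>0\}\qquad(i\in Y).$$

Let $\nu(A)$ be the number of critical points in $(\mathbb C^*)^N$ of a generic Laurent polynomial $h(z)$ with support $A$. If $N=0$, then $\nu(A)=1$.

Formulas of the following kind appear in [2, 11, 12]. The convex hulls of the sets involved are Selyanin's off-coordinate polytopes [15]. We include a proof of the version we use.

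**Proposition 2.5.** *If $A$ is framed, then all critical points of $h$ in $(\mathbb C^*)^r\times\mathbb C^Y$ are nondegenerate and lie in the torus, and*

$$\nu(A)=\operatorname{MVol}\big(\underbrace{A,\dots,A}_{r},\,(A_i)_{i\in Y}\big). \tag{2.1}$$

*Proof.* We may assume $N>0$ and $0\notin A$. Since $A$ spans $\mathbb R^N$, being critical at a given point of the torus imposes $N$ independent linear conditions on $h$. The pairs $(h,z)$ with $z$ critical therefore form a smooth variety of dimension $|A|$. By generic smoothness, a generic $h$ has finitely many critical points in the torus, all nondegenerate.

Let $J\subseteq Y$ be nonempty and let $j\in J$. Obtain $h_J$ from $h$, and $p_j$ from $\partial h/\partial z_j$, by setting the variables in $J$ to zero. By the preceding paragraph, $h_J$ has finitely many critical points in the torus of the remaining variables. The constant term of $p_j$ is a generic coefficient that does not occur in $h_J$. Hence

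$$p_j\text{ vanishes at no critical point of }h_J\text{ in that torus.} \tag{2.2}$$

This excludes critical points of $h$ with a zero coordinate.

Now take the polynomials $z_i\,\partial h/\partial z_i$ for $i\in Y$, together with $r$ general linear combinations of all $N$ logarithmic derivatives. They define the critical points in the torus, and their supports are the sets in (2.1). Suppose their initial forms for some $\omega\ne0$ vanish at a point of the torus. That point is then critical for the initial form $h^\omega$ of $h$. Put $\mu=\min_A\omega$.

If $\mu\ne0$, Euler's identity shows that $h^\omega$ also vanishes there. This is impossible, since a generic Laurent polynomial has no singular zero in the torus.

If $\mu=0$, then $\omega$ vanishes on $\mathbb R^r$ and is nonnegative on each $e_i$. Let $J=\{j\in Y:\omega(e_j)>0\}$. Then $h^\omega=h_J$, and the initial form of $z_j\,\partial h/\partial z_j$ is $z_jp_j$ for $j\in J$. This contradicts (2.2). Theorem 2.1 now gives (2.1). ∎

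For a framed set, tightness always refers to the tuple in (2.1). In particular, for $I\subseteq Y$,

$$U_I=\operatorname{span}\{a-e_i:i\in I,\ a\in A_i\}.$$

To treat homogeneous polynomials at the same time, we keep track of a cyclic symmetry. A *grading* of $A$ is a homomorphism $\chi:\mathbb Z^N\to\mathbb Z/\kappa$ with $\chi(a)=1$ for all $a\in A$. Its kernel $M$ has index $\kappa$, and $A$ lies in a coset of $M$. Thus $\nu(A)/\kappa$ is the mixed volume of the tuple (2.1) with respect to $M$. We call this integer the *reduced degree*. For optimization we will take $\kappa=1$.

Gradings pass to quotients. If a subspace $U$ is spanned by vectors of $M$, put

$$\iota(U)=[U\cap\mathbb Z^N:U\cap M].$$

The group $\chi(U\cap\mathbb Z^N)$ has order $\iota(U)$. So $\chi$ induces a homomorphism from $\mathbb Z^N/(U\cap\mathbb Z^N)$ to $\mathbb Z/\kappa'$, where $\kappa'=\kappa/\iota(U)$.

## 3. General programs

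Let $A$ be framed. We call $W\subseteq Y$ a *multiplier set* if it is tight and $|a_W|\le1$ for all $a\in A$. The variables in such a set act as Lagrange multipliers for a square system, and our first step is to remove them.

Put $U=U_W$, and let $X$ consist of the $j\in Y$ for which some vector of $U$ has nonzero $j$-th coordinate. Then $X\cap W=\emptyset$. Put $Y'=Y\setminus(W\cup X)$, and let $A'$ be the image of $\{a\in A:a_W=0\}$ in

$$\big((\mathbb Z^r\times\mathbb Z^X)/(U\cap\mathbb Z^N)\big)\times\mathbb N^{Y'}\cong\mathbb Z^{r'}\times\mathbb N^{Y'},\qquad r'=r+|X|-|W|.$$

**Lemma 3.1.** *Let $W$ be a multiplier set.*

1. *The set $A'$ is framed, and $\nu(A)=\operatorname{MVol}_{U\cap\mathbb Z^N}((A_i)_{i\in W})\cdot\nu(A')$.*
2. *If $W$ is maximal, then $A'$ has no nonempty multiplier set.*
3. *If $A$ is graded and has reduced degree one, then so does $A'$, and $\operatorname{MVol}_{U\cap M}((A_i)_{i\in W})=1$.*

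*Proof.* The sum of all vectors $a-e_i$, with $i\in W$ and $a\in A_i$, lies in $U$ and has positive $X$-coordinates. Hence $A\cap\mathbb Z^r$ and the $e_j$ with $j\in X$ positively span $(\mathbb R^r\times\mathbb R^X)/U$. So $A'$ is framed.

Write $h=\sum_{i\in W}z_ig_i+h_0$, where the $g_i$ and $h_0$ do not involve $z_W$. The $g_i$ are independent generic Laurent polynomials with exponents in $U$. By Theorem 2.1, they cut out transversally $\operatorname{MVol}_{U\cap\mathbb Z^N}((A_i)_{i\in W})$ cosets of a subtorus.

By the Lagrange multiplier rule, critical points of $h$ correspond bijectively to critical points of $h_0$ on these cosets. The multipliers are nonzero by Proposition 2.5. The coefficients of $h_0$ are independent of those of the $g_i$, so its restriction to each coset is generic with support $A'$. This proves (1).

No monomial involves both $W$ and $Y'$. Therefore, if $W'$ is a multiplier set for $A'$, then $W\cup W'$ is one for $A$. This proves (2).

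Dividing (1) by $\kappa=\iota(U)\kappa'$ gives

$$\frac{\nu(A)}\kappa=\operatorname{MVol}_{U\cap M}((A_i)_{i\in W})\cdot\frac{\nu(A')}{\kappa'}.$$

Both factors are nonnegative integers, which proves (3). ∎

Once the multiplier sets are gone, a minimal tight set interacts with the other variables through a single monomial.

**Lemma 3.2.** *Suppose $\nu(A)>0$ and $A$ has no nonempty multiplier set. Let $I\subseteq Y$ be a minimal nonempty tight set. Then there is $\beta\in\mathbb Q^r\times\mathbb Q_{\ge0}^{Y\setminus I}$ such that*

$$U_I=\{b+|b|\beta:b\in\mathbb R^I\}.$$

*Every $a\in A$ with $a_I\ne0$ has the form $a=a_I+(|a_I|-1)\beta$.*

*Proof.* Let $\pi:U_I\to\mathbb R^I$ be the coordinate projection. Let $I_1$ consist of those $i\in I$ such that $a_I=e_i$ for every $a\in A_i$.

Suppose $c\in\mathbb R^I$ is orthogonal to the image of $\pi$. Then $c\cdot a_I=c_i$ whenever $i\in I$ and $a_i>0$. So $c$ is constant on the support of $a_I$, and $c_i|a_I|=c_i$. It follows that $c$ is supported on $I_1$.

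Thus $\pi$ has rank at least $|I|-|I_1|$, and its kernel has dimension at most $|I_1|$. The kernel contains $U_{I_1}$, whose dimension is at least $|I_1|$ because $\nu(A)>0$. Hence $I_1$ is a multiplier set. It must be empty, and so $\pi$ is an isomorphism.

Join $i,j\in I$ by an edge if $A_i\cap A_j\ne\emptyset$. In that case $e_i-e_j\in U_I$. A connected component $K$ of this graph satisfies $\pi(U_K)\subseteq\mathbb R^K$, so it is tight. By minimality the graph is connected. Therefore $U_I$ contains every $b\in\mathbb R^I$ with $|b|=0$, and $\pi^{-1}(b)=b+|b|\beta$ for a rational vector $\beta$.

Applying this to $a-e_i$ gives the formula for $a$. Since $I_1$ is empty, some $a$ has $|a_I|\ge2$. This shows that $\beta$ is nonnegative on $Y\setminus I$. ∎

The next lemma is the central step. It identifies the simplex supplied by Theorem 2.3.

**Lemma 3.3.** *In the situation of Lemma 3.2, suppose also that $A$ is graded and has reduced degree one. Then one of the following holds.*

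1. *Every $a\in A$ satisfies $|a_I|\le2$.*
2. *We have $I=\{i\}$ and $A_i=\{e_i,e_i+\gamma\}$, where $\gamma=k(e_i+\beta)$ is primitive in $M$ and $k\ge2$.*

*Proof.* If $|I|=1$, this follows directly from Theorem 2.3. Assume $s=|I|\ge2$. We will prove (1).

Identify $U_I$ with $\mathbb R^I$ by $\pi$, and put

$$B=\{a_I:a\in A,\ a_I\ne0\},\qquad B_i=\{b\in B:b_i>0\},\qquad\Lambda=\pi(U_I\cap M).$$

The lattice $\Lambda\subseteq\mathbb Z^I$ contains all $e_i-e_j$. By Theorem 2.3, there is a $\Lambda$-unimodular simplex with vertices $\delta_0,\dots,\delta_s$ such that each $B_i$ is a translate of a set $V_i$ of these vertices. No singleton in $I$ is tight, so each $B_i$ has at least three points.

Let $\omega_0,\dots,\omega_s$ be the linear parts of the barycentric coordinates. They sum to zero, and any $s$ of them form a basis of the dual lattice of $\Lambda$. On each $B_i$, the functional $\omega_p$ is constant except at the point corresponding to $\delta_p$, if there is one, where it is larger by one.

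Fix $\omega=\omega_p$. As in [5, Lemma 1], we have

$$\dim\sum_{i\in K}\operatorname{Conv}(B_i^\omega)\ge|K|\qquad\text{for every }K\subsetneq I. \tag{3.1}$$

Indeed, take a minimal $K$ violating (3.1). Each $B_i^\omega$ is a translate of $V_i\setminus\{\delta_p\}$. The dimension in (3.1) is additive over the connected components of the hypergraph formed by these vertex sets, so the hypergraph is connected. It therefore covers at most $|K|$ vertices. The sets $V_i$ with $i\in K$ then cover at most $|K|+1$ vertices. This makes $K$ tight, a contradiction.

We now determine the possible forms of $\omega$. Put $\mu=\min_B\omega$.

*First type: $\mu=0$.* All the numbers $\omega(e_i)$ are nonnegative. Let $K=\{i:\omega(e_i)=0\}$, and choose $j\in I\setminus K$. For each $i\in K\cup\{j\}$ we have $B_i^\omega\subseteq e_i+\mathbb R^K$. By (3.1), $K\cup\{j\}=I$. So $\omega$ is a positive multiple of the coordinate function $b\mapsto b_j$. Both functionals are primitive on $\Lambda$, so they are equal.

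*Second type: $\mu\ne0$.* Let $K$ be the set of $i$ for which $B_i$ meets $B^\omega$. For $i\in K$,

$$B_i^\omega\subseteq B^\omega\subseteq\mathbb R^K\cap\{\omega=\mu\},$$

and the last space has dimension $|K|-1$. By (3.1), $K=I$. Thus $\omega$ takes only the values $\mu$ and $\mu+1$ on $B$, and it takes the value $\mu+1$ at most once on each $B_i$. Identifying functionals with vectors, we can write

$$\omega_p=\mu_p\mathbf 1_I+\mathbf 1_{H_p}.$$

Here $\mu_p=\mu$, and $H_p$ is the set of $i$ for which $e_i\in B_i$ corresponds to $\delta_p$. Moreover $\mu_p<0$. Otherwise every $b$ with $|b|\ge2$ would have value $\mu_p+1$, and each $B_i$ contains at least two such points.

For each $i$, the point $e_i\in B_i$ corresponds to exactly one vertex $\delta_p$, and $\omega_p$ does not attain its minimum over $B_i$ at $e_i$. Every coordinate function does attain its minimum there, so this $\omega_p$ is of the second type. Hence the sets $H_p$ are disjoint and cover $I$.

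Let $J$ be the set of coordinates that occur as functionals of the first type. Summing all the $\omega_p$ gives

$$0=\Big(1+\sum_{p\text{ of second type}}\mu_p\Big)\mathbf 1_I+\mathbf 1_J.$$

So $J=\emptyset$ or $J=I$.

If $J=\emptyset$, there are $s+1$ sets $H_p$, and one of them is empty. For that $p$, any $b\in B$ with $|b|\ge2$ has $\omega_p(b)=\mu_p|b|<\mu_p$, which is impossible.

Therefore $J=I$. There is exactly one functional of the second type. It equals $-\mathbf 1_I$, and its minimum on $B$ is $-2$. This proves (1). ∎

We can now describe what is left after removing a maximal multiplier set.

**Proposition 3.4.** *Let $A$ be framed and graded, of reduced degree one, and without nonempty multiplier sets.*

1. *If $\kappa=1$, then $r=0$ and $|a|\le2$ for every $a\in A$.*
2. *If $\kappa\ge2$, there are a subset $Q\subseteq Y$ and vectors $\beta_j\in\mathbb R^r\times\mathbb R^{Y\setminus Q}$, for $j\in Q$, with the following properties. Every $a\in A$ with $a_Q\ne0$ is either $e_j$, or $e_j+e_l+\beta_j$ with $\beta_j=\beta_l$, where $j,l\in Q$. The set*
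$$C=\{a\in A:a_Q=0\}\cup\{-\beta_j:j\in Q\}$$
*is the vertex set of a full-dimensional simplex in $\mathbb R^r\times\mathbb R^{Y\setminus Q}$.*

*Proof.* We use induction on $|Y|$. The case $N=0$ is trivial. Otherwise choose a minimal nonempty tight subtuple of (2.1).

Suppose first that it contains a copy of $A$. Then $r\ge1$ and $A$ has affine dimension $N$. By Theorem 2.3, $A$ is the vertex set of an $M$-unimodular simplex. The origin belongs to this simplex and is not a vertex, so $\kappa\ge2$. Statement (2) holds with $Q=\emptyset$.

Otherwise the subtuple is indexed by some $I\subseteq Y$. Take $\beta$ from Lemma 3.2, and put $S=\{j\in Y\setminus I:\beta_j>0\}$ and $Y'=Y\setminus(I\cup S)$. Identify $\mathbb R^N/U_I$ with $\mathbb R^r\times\mathbb R^{Y\setminus I}$. The image of $A$ is

$$A'=\{a\in A:a_I=0\}\cup\{-\beta\},$$

and the image of $\mathbb Z^N$ is $\big((\mathbb Z^r\times\mathbb Z^S)+\mathbb Z\beta\big)\times\mathbb Z^{Y'}$.

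All $S$-coordinates of $-\beta$ are negative, so $A'$ is framed, with $r'=r+|S|$. We have $A'_j=A_j$ for $j\in Y'$, so $A'$ has no nonempty multiplier set. We treat the two cases of Lemma 3.3 separately.

*The quadratic case.* Here $\beta$ is integral, and the terms of $h$ involving $z_I$ are

$$\ell(z_I)+z^\beta q(z_I),$$

with $\ell$ a generic linear form and $q$ a quadratic form. Since $\nu(A)>0$, the form $q$ is nonsingular. Eliminating $z_I$ replaces these terms by $cz^{-\beta}$ with $c$ generic. Hence $\nu(A')=\nu(A)$. Also $\chi(\beta)=-1$, so $\iota(U_I)=1$ and $\kappa'=\kappa$. The induction hypothesis applies to $A'$.

If $\kappa=1$, it gives $r'=0$. Thus $r=0$ and $\beta=0$, and (1) follows. If $\kappa\ge2$, add $I$ to the set $Q'$ obtained for $A'$, and put $\beta_j=\beta$ for $j\in I$. The set $C$ is unchanged, and (2) follows.

*The binomial case.* Here $I=\{i\}$, and the equation $\partial h/\partial z_i=0$ prescribes the value of $z^\gamma$. Since $\gamma$ is primitive in $M$, this defines $\iota(U_I)$ cosets of a subtorus. The direction $z_i\,\partial/\partial z_i$ is transversal to these cosets.

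On each coset, the two terms involving $z_i$ add up to a nonzero multiple of $z_i$. Scaling both terms by the same constant does not move the cosets, so the restriction of $h$ is generic with support $A'$. Consequently $\nu(A)=\iota(U_I)\nu(A')$. Thus $A'$ has reduced degree one, and the induction hypothesis applies.

Suppose $\kappa'=1$. Then $r=0$, $\beta=0$, and all points of $A'$ have degree at most two. Now $\gamma=ke_i$, so $\kappa=k\ge2$. The grading then excludes points of degree zero or two from $A$. As $\nu(A)>0$, no variable can occur only in a linear term, so $Y'=\emptyset$. Hence $A=\{e_i,(k+1)e_i\}$, and (2) holds with $Q=\emptyset$.

Suppose $\kappa'\ge2$, so that $\kappa\ge2$. Keep the set $Q$ and the vectors $\beta_j$ obtained for $A'$, and call its simplex vertex set $C'$. Each $j\in Q$ occurs in a nonlinear monomial of $A$. So $-\beta_j$ lies in $\mathbb Z^N$, and $\chi(-\beta_j)=1$.

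The point $-\beta$ is neither a point of $A$ nor one of the $-\beta_j$. Otherwise $\gamma/k=e_i+\beta$ would lie in $M$, contrary to primitivity. Thus $C$ arises from $C'$ by replacing $-\beta$ with the two points $e_i$ and $e_i+\gamma$. The line through these points contains $-\beta$ and leaves the affine span of $C'$. The number of points and the affine dimension both increase by one, so $C$ is again the vertex set of a full-dimensional simplex. ∎

The classification follows.

**Theorem 3.5.** *A convenient program (Opt) has algebraic degree one if and only if the variables $(x,\lambda)$ can be partitioned into possibly empty groups*

$$w=(w_1,\dots,w_k),\qquad v=(v_1,\dots,v_k),\qquad y=(y_1,\dots,y_l)$$

*so that*

$$L=\sum_{i=1}^kw_ig_i(v)+q(v,y), \tag{3.2}$$

*where*

1. *the Newton polytopes of $g_1,\dots,g_k$ have mixed volume one;*
2. *$q$ has degree at most two in $y$, and $\det(\partial^2q/\partial y_i\partial y_j)$ is not identically zero.*

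*Proof.* The Lagrangian is a generic polynomial containing a power of each of its variables. Adding generic linear terms does not change its algebraic degree, by Theorem 2.2. Nor does it affect the stated conditions, since convenience already forces every $g_i$ in (3.2) to have a constant term. We may therefore assume that the support $A$ of $L$ is framed, with $r=0$. The algebraic degree is then $\nu(A)$.

Suppose $\nu(A)=1$, and take $\kappa=1$. Choose a maximal multiplier set $W$. By Lemma 3.1 and Proposition 3.4, the resulting set $A'$ has $r'=0$ and consists of points of degree at most two. The equality $r'=0$ says that $|X|=|W|$ and $U_W=\mathbb R^X$.

Taking $w=z_W$, $v=z_X$ and $y=z_{Y'}$ gives (3.2), and Lemma 3.1(3) gives condition (1). A quadratic polynomial with generic linear part has a critical point only if its Hessian is nonsingular. Since $\nu(A')=1$, condition (2) holds.

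Conversely, suppose $L$ has the stated form. Its critical equations are

$$g(v)=0,\qquad\nabla_yq(v,y)=0,\qquad\sum_iw_i\nabla g_i(v)=-\nabla_vq(v,y). \tag{3.3}$$

The constant terms of the $g_i$ are generic, so the first system has no solution on a coordinate hyperplane. By Theorem 2.1 it has a single solution $v^*$, which is simple. The coefficients of $q$ are independent of $v^*$, so the second system is a nonsingular linear system in $y$. The third is then a nonsingular linear system in $w$. ∎

Both conditions depend only on the supports. Tuples of mixed volume one are described recursively in [5, Theorem 1]. The determinant in (2) is nonzero exactly when there is a permutation $\sigma$ of $\{1,\dots,l\}$ such that each product $y_iy_{\sigma(i)}$ divides a monomial of $q$. To see this, note that two permutations contributing the same monomial to a generic symmetric determinant differ by reversing cycles, and so have the same sign.

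The procedure of [5] solves $g(v)=0$ by linear algebra and monomial substitutions. By (3.3), the same operations suffice to find the critical point of every convenient program of algebraic degree one.

**Corollary 3.6.** *Suppose a convenient program has algebraic degree one, and $f_0$ has degree at least two in each variable. Then, for some $k\ge0$, there are $k$ constraints involving only $k$ variables and determining them uniquely. In the remaining variables, the objective is quadratic and the other constraints are affine.*

*Proof.* No $x_i$ can belong to $w$. So the $g_i$ are constraints up to sign, and $v$ consists of original variables. The remaining multipliers belong to $y$, and condition (2) gives the claim. ∎

There is also a purely polyhedral formulation. A lattice polytope in $\mathbb R^N_{\ge0}$ is *convenient* if it contains the origin and a segment on each coordinate axis.

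**Corollary 3.7.** *A convenient lattice polytope $P$ has Newton number one if and only if, after permuting coordinates,*

$$P=\operatorname{Conv}\Big(\{0\}\times P_0\ \cup\ \bigcup_{i=1}^k\{e_i\}\times P_i\times\{0\}\Big)\subset\mathbb R^k\times\mathbb R^k\times\mathbb R^l$$

*for lattice polytopes $P_0\subset\mathbb R^{k+l}$ and $P_1,\dots,P_k\subset\mathbb R^k$ with the following properties. The mixed volume of $P_1,\dots,P_k$ is one. If $l>0$, the projection of $P_0$ to $\mathbb R^l$ lies in $\{|a|\le2\}$ and contains $(2/l,\dots,2/l)$.*

*Proof.* Apply Theorems 2.2 and 3.5 with $m=0$ and support $P\cap\mathbb Z^N$. Given the degree bound, the projection contains $(2/l,\dots,2/l)$ exactly when the nonzero pattern of the Hessian supports a symmetric doubly stochastic matrix. By Birkhoff's theorem, this is equivalent to the permutation condition above. ∎

## 4. Hypersurfaces

We return to the problem in which the question arose in [10]:

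$$\min_{x\in\mathbb R^n}u^Tx\quad\text{subject to}\quad f(x)=0. \tag{4.1}$$

Here $u$ is generic, and $f$ is generic with any support containing the origin.

**Theorem 4.1.** *For $n\ge2$, problem (4.1) has algebraic degree one if and only if the coordinates of $x$ can be partitioned into $(w_0,\dots,w_k)$, $(v_1,\dots,v_k)$ and $y$, with $k\ge0$, so that*

$$f=\sum_{i=0}^kw_ig_i(v)+q(v,y),$$

*the map $(g_0:\dots:g_k):\mathbb C^k\dashrightarrow\mathbb P^k$ is birational, and $q$ satisfies condition (2) of Theorem 3.5.*

*Proof.* Suppose the degree is one, and apply Theorem 3.5 to $L=u^Tx-\lambda f$. We claim that $\lambda$ lies in the group $v$.

If it does not, then no $x_i$ lies in $w$. Indeed, $u_i-\lambda\,\partial f/\partial x_i$ would be independent of $\lambda$, hence constant, contradicting condition (1). If $\lambda$ lies in $w$, then $v$ is a single variable. The Hessian in $y$ is zero, so $y$ is empty and $n=1$. If $\lambda$ lies in $y$, then $w$ and $v$ are empty and $f$ is affine. The Hessian of $L$ has rank at most two, so again $n=1$. This proves the claim.

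Removing $\lambda$ from $v$ gives the stated shape of $f$. For any $f$ of that shape, condition (1) says that the system

$$\lambda g_i(v)=u_i\qquad(0\le i\le k)$$

has one solution for generic $u$. This holds exactly when $(g_0:\dots:g_k)$ is birational. Both directions now follow from Theorem 3.5. ∎

The family found in [10] belongs to the case $k=0$. For $k\ge1$, the degree of $f$ is unbounded.

**Example 4.2.** Let $p$ and $s$ be generic univariate polynomials of any degrees. Consider the objective $u_0w_0+u_1w_1+u_2v+u_3y$ on the hypersurface

$$f=w_0(a_0+a_1v)+w_1(b_0+b_1v)+p(v)+s(v)y^2=0.$$

The unique critical point satisfies

$$\lambda=\frac{b_1u_0-a_1u_1}{a_0b_1-a_1b_0},\qquad v=\frac{a_0u_1-b_0u_0}{b_1u_0-a_1u_1},\qquad y=\frac{u_3}{2\lambda s(v)}.$$

The coordinates $w_0,w_1$ are then determined by the linear equations $f=0$ and $\partial f/\partial v=u_2/\lambda$, whose determinant is $a_0b_1-a_1b_0$.

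## 5. Homaloidal polynomials

Let $F$ be a form of degree $d\ge2$ in $N$ variables, with arbitrary support and generic coefficients. No convenience assumption is made on $F$. It is homaloidal when $\nabla F:\mathbb P^{N-1}\dashrightarrow\mathbb P^{N-1}$ is birational. Put

$$M=\{a\in\mathbb Z^N:d-1\text{ divides }|a|\}.$$

For a group of variables $v$, we write $\mathbb R^v$ for its exponent space.

**Theorem 5.1.** *The form $F$ is homaloidal if and only if its variables can be partitioned into possibly empty groups $w=(w_1,\dots,w_k)$, $v$ and $y$ so that*

$$F=\sum_{i=1}^kw_ig_i(v)+q(v,y)$$

*and the following conditions hold.*

1. *The exponents of the $g_i$ span a $k$-dimensional subspace $U\subseteq\mathbb R^v$, and the sets $\{0\}\cup\operatorname{supp}g_i$ have mixed volume one with respect to $U\cap M$.*
2. *$q$ has degree at most two in $y$, and its Hessian determinant in $y$ is not identically zero.*
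3. *Either $U=\mathbb R^v$, or there are vectors $\beta_j\in\mathbb R^v/U$, one for each $y_j$, with the two properties below. A bar denotes the image in $\mathbb R^v/U$.*
   - *Each monomial $v^ay_j$ of $q$ has $\bar a=0$, and each monomial $v^ay_jy_l$ has $\bar a=\beta_j=\beta_l$.*
   - *Let $C$ consist of the images of the unit vectors of $\mathbb R^v$, the points $\bar a$ for monomials $v^a$ of $q$, and the points $-\beta_j$. Then $C$ is the vertex set of a full-dimensional simplex. This simplex is unimodular for the image of $M\cap\mathbb R^v$, and none of its facet hyperplanes contains the origin.*

*Proof.* Let $A$ be the support of $F-u^Tz$, with $u$ generic. It is framed with $r=0$, and total degree gives it a grading modulo $\kappa=d-1$. Each preimage of $[u]$ under the projective map $\nabla F$ gives $d-1$ solutions of $\nabla F=u$. So $F$ is homaloidal exactly when $A$ has reduced degree one.

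We first make a count. Suppose $F$ has the stated shape and satisfies (1) and (2). The variables $w$ form a multiplier set. By Lemma 3.1, $F$ is homaloidal exactly when $\nu(A')=\kappa'$, where $\kappa'=(d-1)/\iota(U)$.

If $U=\mathbb R^v$, then $A'$ is the support of a nonsingular quadratic, so $\nu(A')=1$. Since $\kappa'$ divides $\nu(A')$, the form $F$ is homaloidal.

Suppose instead that the first property in (3) holds and that $C$ is the vertex set of a full-dimensional simplex. Eliminating $y$ as in the quadratic case of Proposition 3.4 leaves a generic Laurent polynomial $\sum_{a\in C}c_at^a$. Its critical equations say that the vector $(c_at^a)_{a\in C}$ is proportional to the barycentric coordinates of the origin.

If one of those coordinates is zero, there is no solution in the torus. Otherwise the equations are binomial, and their number of solutions is the normalized volume of $C$ in $\mathbb Z^v/(U\cap\mathbb Z^v)$. The image of $M\cap\mathbb R^v$ has index $\kappa'$ in this lattice. Hence $\nu(A')=\kappa'$ exactly when the unimodularity and facet conditions in (3) hold. This proves sufficiency.

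Now suppose $F$ is homaloidal. Choose a maximal multiplier set $W$, and put $w=z_W$. Lemma 3.1 gives (1) and allows us to apply Proposition 3.4 to $A'$.

If $\kappa'=1$, take $v=z_X$ and $y=z_{Y'}$. Then $U=\mathbb R^v$. If $\kappa'\ge2$, take $y=z_Q$, and let $v$ consist of all variables outside $w$ and $y$. The proposition gives the first property in (3) and shows that $C$ is the vertex set of a full-dimensional simplex.

In both cases $q$ has degree at most two in $y$. Its Hessian is nonsingular because $\nu(A')>0$. The count above supplies the remaining conditions. ∎

**Example 5.2.** The second alternative in (3) occurs for irreducible forms. Consider

$$F=wv_1v_2+v_1y_1^2+v_2y_2^2,$$

whose coefficients have been normalized by scaling the variables. Here $U=\mathbb R(1,1)$. Identifying $\mathbb R^2/U$ with $\mathbb R$ by $a\mapsto a_1-a_2$ gives $C=\{-1,1\}$, which is unimodular for the image $2\mathbb Z$ of $M\cap\mathbb R^v$.

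To check the conclusion directly, order the variables as $w,v_1,v_2,y_1,y_2$. The system $\nabla F=(u_0,\dots,u_4)$ reduces to

$$v_1^2=\frac{u_0(4u_0u_2+u_3^2)}{4u_0u_1+u_4^2}.$$

Its two solutions represent the same projective point.

**Corollary 5.3.** *A homaloidal form with generic coefficients is a monomial, is a monomial times a nonsingular quadratic form in the other variables, or has degree one in some variable. If it is irreducible of degree $d\ge3$, its hypersurface has a point of multiplicity $d-1$ and is rational.*

*Proof.* If $k>0$ in Theorem 5.1, then $F$ has degree one in $w_1$. Suppose $k=0$, so that $U=0$. If $v$ is empty, then $F$ is a nonsingular quadratic form.

Otherwise $C$ consists of the unit vectors and exactly one further point. The exponent of a monomial $v^a$ of $F$ has degree $d$, whereas each $-\beta_j$ has degree $2-d$. These degrees differ from each other and from one. Hence either $y$ is empty and $F$ is a monomial, or all the $\beta_j$ equal one vector $\beta$ and $F=v^\beta q_2(y)$ for a nonsingular quadratic form $q_2$.

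An irreducible $F$ of degree at least three therefore has degree one in some variable. The corresponding coordinate point has multiplicity $d-1$, and projection from that point is birational on the hypersurface. ∎

## 6. Conclusion

We have classified the convenient sparse polynomial programs of algebraic degree one, for all numbers of variables and constraints. Their critical equations always reduce to one system of mixed volume one, followed by two linear systems. The same argument classifies the convenient polytopes of Newton number one and the homaloidal forms with generic coefficients.

We have not classified programs that are not convenient, or programs with special coefficients. The convenience assumption cannot simply be removed from Theorem 3.5. For example, a generic linear function has one critical point on the smooth part of the cusp $x_2^2=x_1^3$, but the Lagrangian does not have the form (3.2).

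## References

1. D. N. Bernstein, *The number of roots of a system of equations*, Funct. Anal. Appl. 9 (1975).
2. P. Breiding, F. Sottile and J. Woodcock, *Euclidean distance degree and mixed volume*, Found. Comput. Math. 22 (2022).
3. C. Ciliberto, F. Russo and A. Simis, *Homaloidal hypersurfaces and hypersurfaces with vanishing Hessian*, Adv. Math. 218 (2008).
4. I. Dolgachev, *Polar Cremona transformations*, Michigan Math. J. 48 (2000).
5. A. Esterov and G. Gusev, *Systems of equations with a single solution*, J. Symbolic Comput. 68 (2015). Numbering follows arXiv:1211.6763.
6. K. Furukawa and A. Ito, *A combinatorial description of dual defects of toric varieties*, Commun. Contemp. Math. 23 (2021).
7. J. Huh, *The maximum likelihood degree of a very affine variety*, Compos. Math. 149 (2013).
8. J. Huh, *Varieties with maximum likelihood degree one*, J. Algebr. Stat. 5 (2014).
9. A. G. Kouchnirenko, *Polyèdres de Newton et nombres de Milnor*, Invent. Math. 32 (1976).
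10. J. Lindberg, L. Monin and K. Rose, *A polyhedral homotopy algorithm for computing critical points of polynomial programs*, arXiv:2302.04117.
11. J. Lindberg, L. Monin and K. Rose, *The algebraic degree of sparse polynomial optimization*, arXiv:2308.07765.
12. J. Lindberg, N. Nicholson, J. I. Rodriguez and Z. Wang, *The maximum likelihood degree of sparse polynomial systems*, arXiv:2105.07449.
13. J. Nie and K. Ranestad, *Algebraic degree of polynomial optimization*, SIAM J. Optim. 20 (2009).
14. F. Selyanin, *Newton numbers, vanishing polytopes and algebraic degrees*, arXiv:2507.03661.
15. F. Selyanin, *Semi-interlaced polytopes*, arXiv:2605.13410.
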